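# A single-induction proof of Hooker's theorem on 0–1 linear inequalities

Claude

*Autonomous unpublished manuscript*

Hooker proved that resolution and diagonal summation, applied to a feasible system of 0–1 linear inequalities from a monotone class, generate a complete set of prime inequalities for that class. His proof has two stages, one for logical clauses and one for inequalities of higher degree. We give a proof with one stage. Both operations recover an inequality from parents formed by adding a literal to its left-hand side, and these parents have a smaller total violation over the 0–1 points. Induction on total violation then proves the theorem without auxiliary lemmas. Quine's theorem for satisfiable sets of clauses becomes a special case instead of a prerequisite.

**Keywords:** Resolution; 0–1 inequalities; prime implications.

## 1. Introduction

A system of constraints may imply a statement that none of its members implies alone. For logical clauses, Quine [5,6] showed that resolution closes this gap: after enough resolvents have been added, each implied clause follows from a single clause of the system. Hooker extended this result to constraints that require a given number of literals to be true [1], and then to 0–1 linear inequalities [2]. His algorithm, which is also treated in the book [3], supplements resolution with an operation called diagonal summation. For a feasible system drawn from a "monotone" class, it finds all the strongest implied inequalities in the class, up to equivalence [2, theorem 1].

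The simplest proof we know of is the original one. It first re-establishes Quine's theorem in two lemmas, by examining a longest clause that the algorithm has missed. That result is then the base of a second argument, an induction on the degree of an inequality. Neither measure serves for both operations. Passing from a resolvent to its parents increases the length and preserves the degree, while passing from a diagonal sum to its parents decreases both.

Our observation is that the two passages are the same. Since $\bar x=1-x$, removing an $x$ and lowering the right-hand side by one has the same effect as adding $\bar x$. So in either case a parent is formed by *adding a literal*, and this lowers the total amount by which the 0–1 points violate the inequality. One induction on that amount replaces the two lemmas, the choice of longest inequalities and the induction on degree. We also need no weighted sums or rounding.

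The operations, the choice of parents and the replacement of a first degree inequality by a clause all come from [2]. Parents of the form $f+x\geqslant s$ and $f+\bar x\geqslant s$ also appear, for arbitrary degree, in the threshold resolution system of Hirsch and Sluch [4, definition 2.12]. Hooker's algorithm has that rule only for clauses. What we contribute is the reading of diagonal sums in the same additive form, and the single induction that results. No earlier theorem is used.

Sections 2 and 3 fix the terminology, and section 4 describes the algorithm. Section 5 contains the proof, and section 6 looks at two special cases.

## 2. Logical preliminaries

A *point* is an element of $\{0,1\}^n$, where $n$ is fixed. A *literal* is a variable $x_j$ or its negation $\bar x_j=1-x_j$. It is *true* where its value is 1 and *false* elsewhere. The negation of a literal $\ell$ is $\bar\ell=1-\ell$.

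By moving constants from one side to the other, we can write any linear inequality with integer data uniquely in the *standard form*

$$L\geqslant\beta ,$$

where $L$ is a combination, with positive integer coefficients, of literals on distinct variables. The integer $\beta$ is the *degree*. For instance, $2x_1+x_2-x_3\geqslant1$ has the standard form $2x_1+x_2+\bar x_3\geqslant2$ and has degree 2. Inequalities of degree at most zero hold at every point, and as in [2] we exclude them throughout.

A *clause* is an inequality whose degree and coefficients, in standard form, are all 1. It is violated exactly where all of its literals are false.

## 3. Prime inequalities

An inequality or set of inequalities is *feasible* if some point satisfies it. It *dominates* an inequality $I$ if each point that satisfies it also satisfies $I$. Inequalities or sets that are satisfied by the same points are *equivalent*.

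Let $S$ and $T$ be sets of inequalities. An inequality $I\in T$ dominated by $S$ is *prime* for $S$, with respect to $T$, if every $J\in T$ that is dominated by $S$ and dominates $I$ is equivalent to $I$. A set of prime inequalities is *complete* if it contains an equivalent of each prime inequality.

The class $T$ is *monotone* if it includes every clause and, along with any inequality $I$, every inequality whose degree is at most that of $I$ and whose coefficients are, variable by variable, no larger in absolute value than those of $I$.

## 4. Resolution and diagonal sums

Suppose that $x_k$ is the only variable occurring with opposite signs in two clauses. Their *resolvent* is the clause made up of all their literals other than $x_k$ and $\bar x_k$. The two clauses are its *parents*.

The second operation passes, for example, from the parents

$$x_1+x_2+\bar x_3\geqslant1,\qquad 2x_1+\bar x_3\geqslant1,\qquad 2x_1+x_2\geqslant1 \tag{1}$$

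to the inequality

$$2x_1+x_2+\bar x_3\geqslant2. \tag{2}$$

In general, a feasible inequality $L\geqslant\beta$ with $\beta\geqslant2$ is the *diagonal sum* of the parents $L-\ell\geqslant\beta-1$, one for each literal $\ell$ of $L$. This is the definition of [2] in standard form.

Both operations are sound. A point that violates a resolvent violates the parent whose literal on $x_k$ it makes false. A point that violates a diagonal sum $L\geqslant\beta$ violates $L-\ell\geqslant\beta-1$ if it makes $\ell$ true, and it violates every parent if it makes no literal of $L$ true.

Hooker's algorithm takes a feasible set $S$ and a monotone class $T$, and maintains a set $S'$. Call an inequality *covered* if a single member of $S'$ dominates it. To *insert* an inequality is to delete the members of $S'$ that it dominates and then put it into $S'$.

**ALGORITHM P** [2]

*Step 0.* Form $S'$ from $S$ by keeping one of each group of equivalent members and then discarding any member dominated by another.

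*Step 1.* If some uncovered clause is the resolvent of covered clauses, insert one such clause.

*Step 2.* If some uncovered member of $T$ is the diagonal sum of covered members of $T$, insert one such member.

*Step 3.* Repeat steps 1 and 2 until neither makes an insertion.

By soundness, $S'$ is always equivalent to $S$. By construction, no member of $S'$ dominates another. A covered inequality stays covered, and each insertion covers a new one among the finitely many equivalence classes of inequalities. The algorithm therefore stops. At that time, *a member of $T$ is covered whenever it is the resolvent or diagonal sum of covered members of $T$.*

## 5. The main result

If $I$ is the inequality $L\geqslant\beta$ and $\ell$ is a literal, let $I+\ell$ denote $L+\ell\geqslant\beta$, rewritten in standard form. Since $L+\bar\ell\geqslant\beta$ is just $L-\ell\geqslant\beta-1$, the definitions give the following.

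**(R)** A clause $I$ in which the variable $x_k$ does not occur is the resolvent of $I+x_k$ and $I+\bar x_k$.

**(D)** A feasible inequality $I$ of degree at least 2 is the diagonal sum of the inequalities $I+\bar\ell$, where $\ell$ ranges over the literals of $I$.

In both cases $I$ dominates the parents, and a monotone class that contains $I$ contains them.

Define the *total violation* of $I$ to be the nonnegative integer

$$v(I)=\sum_{x\in\{0,1\}^n}\max\{0,\ \beta-L(x)\}.$$

Adding $\ell$ replaces $\beta-L$ with $\beta-L-\ell$. No term of the sum increases, and a positive term drops by one wherever $\ell$ is true. Hence

$$v(I+\ell)<v(I)\quad\text{if $\ell$ is true at some point that violates $I$.} \tag{3}$$

For instance, the parents (1) arise from (2) by adding $\bar x_1$, $\bar x_2$ and $x_3$, respectively. With $n=3$, the total violation falls from 4 to 1, 2 and 2.

**THEOREM 1** (Hooker)

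Let $S$ be feasible, let $T$ be monotone, and let $S'$ be the output of algorithm P.

(a) Each inequality in $T$ that is dominated by $S$ is dominated by a single member of $S'$.

(b) If $S'\subseteq T$, as is always the case when $S\subseteq T$, then $S'$ is a complete set of prime inequalities for $S$ with respect to $T$.

*Proof*

(a) Let $I\in T$ be dominated by $S$, so that $I$ is feasible. We show by strong induction on $v(I)$ that $I$ is covered. If $I$ has degree one we may take it to be a clause, because the clause with the same literals is equivalent to $I$, lies in $T$ and has the same total violation.

Let $p$ be a point at which every literal of $I$ is false. It violates $I$, and so it violates some $G\in S'$. If $G$ dominates $I$, we are done. If not, some point $q$ satisfies $G$ and violates $I$, and then $p_k\neq q_k$ for some $k$.

If $I$ is a clause, its literals are all false at both $p$ and $q$, so $x_k$ does not occur in it and (R) applies. Otherwise (D) applies. Either way, each parent is formed by adding to $I$ a literal that is true at $p$ or at $q$, and so it has smaller total violation by (3). The parents lie in $T$ and are dominated by $S$, so by induction they are covered. Since the algorithm has stopped, $I$ is covered.

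(b) The members of $S'$ lie in $T$ and are dominated by $S$. Suppose that $J\in T$ is dominated by $S$, and use (a) to find $G\in S'$ that dominates $J$. If $J$ dominates some $I\in S'$, then so does $G$. This forces $G=I$ and makes $J$ equivalent to $I$. Thus the members of $S'$ are prime. If $J$ is itself prime, it is equivalent to $G$ by definition. Thus $S'$ is complete. □

The condition $S'\subseteq T$ is left implicit in [2]. It costs no generality, since prime inequalities belong to $T$ by definition and the conclusion of (b) is false whenever the condition fails. This happens, for example, when $T$ is the class of clauses and $S=\{x_1+x_2\geqslant2\}$, for then $S'=S$. Part (a) is the statement that the proof in [2] establishes, and it holds whether or not $S\subseteq T$.

## 6. Logical clauses and set packing inequalities

Let $T$ be the class of clauses, and let $S\subseteq T$ be feasible. Step 2 never applies, and theorem 1 becomes Quine's theorem that resolution generates the prime implications of $S$. A clause with $m$ literals has total violation $2^{n-m}$, so here our induction is the familiar downward induction on the length of a clause. Measuring by total violation is what lets that one argument handle all degrees together.

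The proof uses only two properties of $T$: it contains the clauses, and it contains the parents in (D) of its own members. Consider the set packing inequalities $\sum_{j\in K}x_j\leqslant1$ with $|K|\geqslant2$, whose standard form is

$$\sum_{j\in K}\bar x_j\geqslant|K|-1 .$$

For $|K|=2$ this is a clause. For $|K|\geqslant3$ its parents are the set packing inequalities on the sets $K\setminus\{i\}$, $i\in K$. Theorem 1 therefore also holds when $T$ consists of the clauses and the set packing inequalities, although for $n\geqslant4$ this class omits $\bar x_1+\bar x_2+\bar x_3+\bar x_4\geqslant2$ and so is not monotone. The corresponding specialization of the algorithm is described in [2, section 7].
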